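# A Short Convergence Proof for the Projection Hestenes-Stiefel-Like Method for Monotone Equations with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract :** Awwal, Kumam, Abubakar and Wakili introduced a projection Hestenes-Stiefel-like (PHS) method for convex constrained monotone equations. Their main theorem states that if the mapping is monotone and Lipschitz continuous and a solution exists, then $\liminf\|F(x_k)\|=0$ along any infinite sequence generated by the method. We give a short, self-contained proof based on a single estimate for the search direction. It needs no sufficient descent lemma, no boundedness lemma and no upper bound on the directions. It also covers every Lipschitz constant $L$ and shift parameter $r>0$, whereas the original argument requires $L+r<8$. Under the same hypotheses, the residuals are square summable and the iterates converge to a solution.

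**Keywords :** nonlinear monotone equations; conjugate gradient method; projection method; global convergence

**2020 Mathematics Subject Classification :** 65H10; 90C30; 90C56

# 1 Introduction

Conjugate gradient (CG) projection methods solve large monotone systems using only function values and a few stored vectors. Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F$ map a set $D\supseteq\Omega$ into $\mathbb R^n$. We call $F$ monotone if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in D$. The problem is to solve

$$F(x^*)=0,\qquad x^*\in\Omega. \tag{1.1}$$

These methods descend from the hyperplane projection technique of Solodov and Svaiter [13]. Xiao and Zhu [14] combined that technique with the CG direction of Hager and Zhang [6], and Liu and Li [10] safeguarded the denominator of the CG parameter. Awwal et al. [2] obtained the PHS method by adding a Barzilai-Borwein scaling [3] and the angle factor $\theta_k$ of Amini et al. [1].

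The convergence theorem [2, Theorem 3.3] is proved there in four stages. First, the sufficient descent inequality $\langle F(x_k),d_k\rangle\le-c\|F(x_k)\|^2$ is taken from [10]. Its constant is $c=1/(L+r)-1/8$, so it requires $L+r<8$, although the theorem does not list this condition. Second, the boundedness of the iterates and trial points, and the limit $\alpha_k\|d_k\|\to0$, are quoted from [14]. Third, the directions are bounded uniformly. Finally, a lower bound on $\alpha_k\|d_k\|$ produces a contradiction.

We know of no later proof written for PHS itself. General frameworks for such methods were given by Gonçalves and Menezes [5] and by Ou and Li [11]. In the version presented by Jin et al. [8], one has to verify sufficient descent and a bound $\|d_k\|\le c'\|F(x_k)\|$. The recent proofs of Hamiss et al. [7] also start from sufficient descent, while Kimiaei et al. [9] modify the direction to enforce angle and length conditions. For PHS with general $L$ and $r$, however, the descent inequality is false (Example 4.1).

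Our proof uses the factor $\theta_k$, which [2] simply bounds by $1$. The component of $d_k$ orthogonal to $d_{k-1}$ does not involve the CG parameter, and its length is $\lambda_k\sqrt{\theta_k}\|F(x_k)\|$. Since the CG term carries the same factor $\theta_k$, it has size $O(\alpha_{k-1}\|d_k\|)$. This one estimate leads to both

$$\alpha_k\not\to0\qquad\text{and}\qquad\alpha_k^2\|F(x_k)\|\to0,$$

and the theorem follows.

The remaining ingredients are known, and we prove them where they are used. The distance inequality (3.4) is that of Solodov and Svaiter [13]. The elementary parameter bounds and the use of the last rejected step appear in [2]. The idea that a short step nearly restarts a CG method goes back to Powell [12] and to Property (∗) of Gilbert and Nocedal [4].

Section 2 recalls the algorithm and proves the estimate, and Section 3 proves the theorem. The examples in Section 4 and the Appendix concern the hypotheses and are not needed for the proof. All norms are Euclidean.

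# 2 The PHS Algorithm

Let $P_\Omega$ be the Euclidean projection onto $\Omega$. The only property we use is

$$\|P_\Omega(x)-y\|\le\|x-y\|,\qquad x\in\mathbb R^n,\ y\in\Omega. \tag{2.1}$$

Writing $F_k=F(x_k)$, the method of [2] reads as follows.

**Algorithm 1 (PHS)**

**Step 0.** Take $x_0\in\Omega$, $\rho\in(0,1)$, $\sigma,r,\xi>0$ and $\varepsilon\ge0$. Put $k=0$.

**Step 1.** Stop if $\|F_k\|\le\varepsilon$.

**Step 2.** Put $d_0=-F_0$, and for $k\ge1$ put

$$d_k=-\lambda_kF_k+\beta_kd_{k-1}, \tag{2.2}$$

$$\beta_k=\max\left\{0,\ \frac{\langle F_k,\nu_{k-1}\rangle}{\langle w_{k-1},d_{k-1}\rangle}\theta_k-2\left(\frac{\|\nu_{k-1}\|\theta_k}{\langle w_{k-1},d_{k-1}\rangle}\right)^2\langle F_k,d_{k-1}\rangle\right\}, \tag{2.3}$$

where

$$s_{k-1}=x_k-x_{k-1},\qquad \nu_{k-1}=F_k-F_{k-1}+rs_{k-1},\qquad \lambda_k=\frac{\|s_{k-1}\|^2}{\langle\nu_{k-1},s_{k-1}\rangle},$$

$$\theta_k=1-\frac{\langle F_k,d_{k-1}\rangle^2}{\|F_k\|^2\|d_{k-1}\|^2},\qquad w_{k-1}=\nu_{k-1}+\left(1+\max\left\{0,-\frac{\langle d_{k-1},\nu_{k-1}\rangle}{\|d_{k-1}\|^2}\right\}\right)d_{k-1}.$$

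**Step 3.** Let $\alpha_k$ be the first of the numbers $\alpha=\xi,\xi\rho,\xi\rho^2,\dots$ for which

$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|d_k\|^2, \tag{2.4}$$

and put $z_k=x_k+\alpha_kd_k$.

**Step 4.** Stop if $z_k\in\Omega$ and $\|F(z_k)\|\le\varepsilon$. Otherwise put

$$x_{k+1}=P_\Omega[x_k-\tau_kF(z_k)],\qquad\tau_k=\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}. \tag{2.5}$$

**Step 5.** Increase $k$ by one and return to Step 1.

We work under the following assumptions.

**Assumption (Ai)** $F$ is monotone and Lipschitz continuous, with constant $L$, on its domain $D\supseteq\Omega$.

**Assumption (Aii)** Problem (1.1) has a solution.

**Remark (Ri)** In any run of the algorithm, the trial points of Step 3 lie in $D$, since $F$ is evaluated there. The paper [2] writes $D=\Omega$ and applies its hypotheses at the trial points as well. Assumption (Ai) covers both $D=\Omega$ and the usual setting $D=\mathbb R^n$. See also Example 4.2 and Proposition 5.2.

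**Remark (Rii)** Put $\ell=L+r$. By (Ai), $\langle\nu_{k-1},s_{k-1}\rangle\ge r\|s_{k-1}\|^2$ and $\|\nu_{k-1}\|\le\ell\|s_{k-1}\|$. These inequalities and the definition of $w_{k-1}$ give

$$r\le\lambda_k^{-1}\le\ell,\qquad\langle w_{k-1},d_{k-1}\rangle\ge\|d_{k-1}\|^2. \tag{2.6}$$

**Remark (Riii)** By (2.1), (2.5) and the Cauchy-Schwarz inequality,

$$\|s_k\|\le\|\tau_kF(z_k)\|\le\alpha_k\|d_k\|,\qquad\text{so}\qquad\|\nu_k\|\le\ell\alpha_k\|d_k\|. \tag{2.7}$$

This replaces the identity $s_k=\alpha_kd_k$ used in [2], which need not hold.

The next lemma is the estimate on which the proof rests.

**Lemma 2.1.** *Suppose that (Ai) holds, and let $C=\ell^3(1+2\ell\xi)$. If Algorithm 1 computes $d_k$ for some $k\ge1$, then for every $\alpha\ge0$ with $x_k+\alpha d_k\in D$,*

$$\|F(x_k+\alpha d_k)+\lambda_k^{-1}d_k\|\le(C\alpha_{k-1}+L\alpha)\|d_k\|. \tag{2.8}$$

*Proof.* By (2.2), the vectors $d_k$ and $-\lambda_kF_k$ have the same component orthogonal to $d_{k-1}$. Since $\theta_k\in[0,1]$ is the squared sine of the angle between $F_k$ and $d_{k-1}$,

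$$\|d_k\|\ge\lambda_k\sqrt{\theta_k}\,\|F_k\|\ge\theta_k\|F_k\|/\ell.$$

Apply the Cauchy-Schwarz inequality in (2.3), and then use (2.6), (2.7), $\alpha_{k-1}\le\xi$ and the last display:

$$\beta_k\|d_{k-1}\|\le\left(\frac{\|\nu_{k-1}\|}{\|d_{k-1}\|}+2\frac{\|\nu_{k-1}\|^2}{\|d_{k-1}\|^2}\right)\theta_k\|F_k\|\le\ell^2(1+2\ell\xi)\,\alpha_{k-1}\|d_k\|.$$

Hence $\|F_k+\lambda_k^{-1}d_k\|=\lambda_k^{-1}\beta_k\|d_{k-1}\|\le C\alpha_{k-1}\|d_k\|$. Replacing $F_k$ by $F(x_k+\alpha d_k)$ adds at most $L\alpha\|d_k\|$. □

# 3 Convergence Analysis

We now prove [2, Theorem 3.3], with no restriction on $L$ or on the parameters of Step 0.

**Theorem 3.1.** *Under (Ai)-(Aii), every infinite sequence $\{x_k\}$ generated by Algorithm 1 satisfies*

$$\liminf_{k\to\infty}\|F(x_k)\|=0.$$

*Proof.* Let $k\ge1$. If $\alpha_k<\xi$, then $\alpha=\alpha_k/\rho$ violates (2.4), so (2.8) and (2.6) give

$$\sigma\alpha>-\frac{\langle F(x_k+\alpha d_k),d_k\rangle}{\|d_k\|^2}\ge r-C\alpha_{k-1}-L\alpha. \tag{3.1}$$

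Thus two consecutive steps cannot both be small:

$$\max\{\alpha_{k-1},\alpha_k\}\ge\delta:=\min\left\{\xi,\ \frac{r}{C+(L+\sigma)/\rho}\right\}>0. \tag{3.2}$$

Next, (2.8) with $\alpha=0$ and $\alpha=\alpha_k$ shows that $\|F_k\|$ and $\|F(z_k)\|$ are at most $K\|d_k\|$, where $K=\ell+(C+L)\xi$. By (2.4) and (2.5),

$$h_k:=\tau_k\|F(z_k)\|\ge\frac{\sigma\alpha_k^2\|d_k\|^2}{\|F(z_k)\|}\ge\frac{\sigma}{K}\alpha_k^2\|d_k\|\ge\frac{\sigma}{K^2}\alpha_k^2\|F_k\|. \tag{3.3}$$

Let $x^*$ solve (1.1). Monotonicity gives $\langle F(z_k),z_k-x^*\rangle\ge0$, that is, $\langle F(z_k),x_k-x^*\rangle\ge\tau_k\|F(z_k)\|^2$. Since $\tau_k>0$, it follows from (2.1) that

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*-\tau_kF(z_k)\|^2\le\|x_k-x^*\|^2-h_k^2. \tag{3.4}$$

Hence $\sum h_k^2<\infty$, and $\alpha_k^2\|F_k\|\to0$ by (3.3). By (3.2), $\alpha_k\ge\delta$ for infinitely many $k$, and $\|F_k\|\to0$ along these indices. □

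The same inequalities give a stronger conclusion.

**Corollary 3.2.** *In the setting of Theorem 3.1, $\sum_k\|F_k\|^2<\infty$ and $\{x_k\}$ converges to a solution of (1.1).*

*Proof.* For $k\ge2$, use (3.2) to choose $j\in\{k-1,k\}$ with $\alpha_j\ge\delta$. By (2.7) and the case $\alpha=0$ of (2.8),

$$\|F_k\|\le\|F_j\|+L\xi\|d_j\|\le K\|d_j\|.$$

So $\|F_k\|\le K^2h_j/(\sigma\delta^2)$ by (3.3). Each $j$ is chosen at most twice, which gives $\sum\|F_k\|^2<\infty$.

By (3.4), $\{x_k\}$ has a cluster point $\bar x\in\Omega$, and $F(\bar x)=0$ by continuity. Taking $x^*=\bar x$ in (3.4) shows that $\|x_k-\bar x\|$ is nonincreasing, so it tends to $0$. □

# 4 Numerical Examples

Both examples are computed exactly, in $\mathbb R^2$ and with $\varepsilon=0$. The first shows that the descent inequality used in [2] cannot be extended to all $L$ and $r$.

**Example 4.1.** Let $\Omega=\mathbb R^2$ and $F(u,v)=(4u+20v,\,-4u+20v)$. This linear map is monotone, because $\langle F(u,v),(u,v)\rangle=4(u+2v)^2+4v^2$. Take $\sigma=\xi=1$, $\rho=\frac12$, $r=8$ and $x_0=(\frac18,\frac1{40})$. Then

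$$F_0=(1,0),\quad\alpha_0=\tau_0=\tfrac18,\quad F(z_0)=(\tfrac12,\tfrac12),\quad s_0=-\tfrac1{16}(1,1),\quad F_1=(-\tfrac12,-1),$$

$$\nu_0=(-2,-\tfrac32),\quad\langle w_0,d_0\rangle=3,\quad\theta_1=\tfrac45,\quad\lambda_1=\tfrac1{28},\quad\beta_1=\tfrac29.$$

Hence $\langle F_1,d_1\rangle=\frac19-\frac5{112}>0$. By monotonicity, $\langle F(x_1+\alpha d_1),d_1\rangle>0$ for every $\alpha>0$, so Step 3 never ends.

Termination of the line search [2, Lemma 3.1] therefore needs a condition such as $L+r<8$, which that lemma inherits from [2, Lemma 2.1]. It is a separate question from convergence, and we treat it in Proposition 5.1.

The second example shows that monotonicity at the trial points cannot be dropped.

**Example 4.2.** Let $\Omega=\mathbb R\times\{0\}$ and $F(u,v)=(v,u)$. This map is Lipschitz continuous, vanishes at the origin, and is monotone on $\Omega$ but not on $\mathbb R^2$. Take $r=\sigma=\xi=1$ and $x_0=(1,0)$. By induction, $\theta_k=\beta_k=0$ and $\lambda_k=1$ for $k\ge1$, and $x_k=(u,0)$ leads to

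$$d_k=(0,-u),\qquad\alpha_k=1,\qquad\tau_k=\tfrac12,\qquad x_{k+1}=(\tfrac32u,0).$$

Thus $\|F_k\|=(3/2)^k\to\infty$.

# 5 Conclusions

For a solvable monotone Lipschitz problem, the convergence of every infinite PHS sequence follows from the estimate (2.8) and the standard distance inequality. Comparing the CG term with the new direction, rather than with the residual, removes the descent lemma, the boundedness arguments and the condition $L+r<8$ from the convergence proof. That condition remains useful as a guarantee that the line search ends.

## 5.1 Appendix

We first confirm that the algorithm cannot break down in the parameter range treated in [2]. The descent computation is that of Hager and Zhang [6].

**Proposition 5.1.** *Suppose that (Ai)-(Aii) hold with $D=\mathbb R^n$ and $L+r<8$. Then Algorithm 1 either meets a stopping test or generates an infinite sequence.*

*Proof.* We argue by induction. Suppose Step 2 is reached, with $d_{k-1}\ne0$ and $s_{k-1}\ne0$ if $k\ge1$. Then $F_k\ne0$, and $d_k$ is defined by Remark (Rii). For $k\ge1$ put

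$$p=\frac{\theta_k\langle F_k,d_{k-1}\rangle}{\langle w_{k-1},d_{k-1}\rangle}\,\nu_{k-1}.$$

The number $\beta_k\langle F_k,d_{k-1}\rangle$ equals $0$ or $\langle F_k,p\rangle-2\|p\|^2$, so it is at most $\|F_k\|^2/8$. As $\lambda_k>1/8$, we get $\langle F_k,d_k\rangle<0$, which also holds for $k=0$.

Hence $d_k\ne0$, and (2.4) holds for small $\alpha$ by continuity. It follows that $F(z_k)\ne0$ and $h_k>0$. Unless Step 4 stops, $x_{k+1}$ is defined, and the argument for (3.4) gives $s_k\ne0$. □

Theorem 3.1 also remains true when $F$ is defined everywhere but the Lipschitz condition is imposed only on $\Omega$. The proof adds the usual compactness argument (compare [8, 13]).

**Proposition 5.2.** *Let $F$ be continuous and monotone on $\mathbb R^n$ and Lipschitz continuous on $\Omega$, and suppose that (Aii) holds. Then every infinite sequence generated by Algorithm 1 satisfies $\liminf\|F_k\|=0$.*

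*Proof.* The case $\alpha=0$ of (2.8), the first inequality in (3.3), and (3.4) use no Lipschitz bound outside $\Omega$. So $\|F_k\|\le K\|d_k\|$ for $k\ge1$, the sequence $\{x_k\}$ is bounded, and $h_k\to0$.

Monotonicity and (2.4) give $\sigma\alpha_k\|d_k\|^2\le-\langle F_k,d_k\rangle$, whence $\sigma\|z_k-x_k\|\le\|F_k\|$. Thus $\{z_k\}$ and $\{F(z_k)\}$ are bounded, and the first inequality in (3.3) yields $\alpha_k\|d_k\|\to0$.

Suppose that $\liminf\|F_k\|>0$. Then $\liminf\|d_k\|>0$, so $\alpha_k\to0$. By uniform continuity of $F$ on bounded sets,

$$e_k:=\frac{\|F(x_k+\rho^{-1}\alpha_kd_k)-F_k\|}{\|d_k\|}\to0.$$

For large $k$, inequality (3.1) holds with $e_k$ in place of $L\alpha$. In the limit it gives $0\ge r$, a contradiction. □
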